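# Small Incremental Gain Does Not Imply Convergence of Uncertain Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable classical linear system in feedback with a Lipschitz nonlinearity forgets its initial condition whenever the Lipschitz constant times the $H^\infty$ norm is less than one. We show that this is false for open quantum systems with a multivariable Hamiltonian perturbation, even if the threshold one is replaced by an arbitrarily small constant. The nominal system consists of uncoupled copies of a fixed damped chain of three cavities. For every small $\epsilon>0$, we construct a perturbation whose operator-valued Hessian has norm at most $\epsilon$ and for which $O(\epsilon^{-17})$ chains carry an exactly decoherence-free qubit. On larger networks, such qubits can be made to follow any sufficiently weak two-body Hamiltonian for all time. If the perturbation must be a function of positions plus a function of momenta, we obtain bistability with a lifetime exponential in the number of chains. Two sufficient conditions for convergence are also given: a size-dependent gain bound for passive nominal systems, and a peak-to-peak gain condition for perturbations given by Fourier integrals.

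## I. Introduction

The classical small gain theorem has two halves [1]. If the nonlinearity in a Lur'e system satisfies a sector bound, then a bound on the $H^\infty$ norm of the linear part gives boundedness. If it satisfies the corresponding Lipschitz bound, the same condition controls the difference of two trajectories. All trajectories with a common input then approach one another exponentially, in any dimension; e.g., see [2]. This second half is what guarantees a unique operating regime.

Petersen, Ugrinovskii and James [3] developed a quantum version of the first half, using the dissipativity theory of [4]. They split the Hamiltonian into a quadratic nominal part and a sector bounded perturbation. For non-quadratic perturbations they also bounded a second derivative, and interpreted this as a Lipschitz condition. Later papers treated a Popov criterion [5], Josephson junctions [6] and Weyl quantized perturbations [7]. The conclusion in these papers is mean square stability. This bounds the energy, but does not say whether the state settles down.

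Convergence or stability of the steady state is known in perturbative regimes; e.g., see [8], [9]. For qubit chains, weak local Hamiltonians can destroy rapid mixing [10]. Sufficiently strong Hamiltonians can halt relaxation [11], and polynomial Hamiltonians with linear loss can encode quantum computations [9]. These results do not decide whether a small loop gain implies convergence, independently of the size of the system.

We show that it does not. Our nominal system consists of $n$ copies of a fixed three-cavity chain, so its $H^\infty$ norm is independent of $n$. The perturbation has Hessian at most $\epsilon$. For small $\epsilon$, the quantum system is mean square stable, and its classical counterpart contracts at a rate independent of $n$. Nevertheless:

1. The quantum system can have an exact decoherence-free subspace [12], with one qubit per $O(\epsilon^{-17})$ chains. Any sufficiently weak two-body Hamiltonian can be realized exactly on these qubits. Here the Hessian is the operator matrix of double commutators.
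2. Perturbations of the form $U_1(q)+U_2(p)$, which have no ordering ambiguity, can keep two states distinguishable for a time exponential in $n$. With an extra detuned cavity per chain, so can a function of commuting variables.

These perturbations couple many cavities at once, and they are small in curvature but not in operator norm. Many modes are necessary, since we also prove convergence when $\epsilon\sqrt n$ is small. The construction uses familiar devices: perturbative dressing of an off-resonant state, mean field feedback, and Hamiltonian compensation to make a subspace invariant [13]. The new point is that all three can be implemented with an arbitrarily small global Lipschitz constant. This differs from the enhancement of a weak Kerr coefficient by a large displacement [14], where the Hessian is unbounded.

Section II defines the systems and the uncertainty class. Sections III and IV prove the two results above. Section V gives sufficient conditions for convergence, Section VI contains an example, and Section VII concludes.

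## II. Quantum Systems

Consider $m$ modes on $\mathcal H=L^2(\mathbb R^m)$, with $a_j=(q_j+ip_j)/\sqrt2$ and vacuum vector $\Omega$. The vector $x$ of all quadratures satisfies $[x,x^T]=iJ$. Put $N=a^\dagger a$ and $\Lambda=(N+1)^{1/2}$, so that $x^\dagger x=2N+m$. For a column $Y$ of operators, we write $\|Y\psi\|^2=\sum_j\|Y_j\psi\|^2$.

The scattering matrix is the identity, the coupling operators $L_j$ are linear in $x$, and $H=H_1+H_2$ with $H_1$ a quadratic form in $x$ and $H_2$ bounded. The generator is
$$\mathcal G(X)=i[H,X]+\sum_j\Big(L_j^*XL_j-\tfrac12L_j^*L_jX-\tfrac12XL_j^*L_j\Big).$$
We write $\mathcal G_0$ for the generator with $H_2=0$, and define the drift matrix $A$ by $\mathcal G_0(x)=Ax$.

### A. Lipschitz Perturbations

Let $D(\xi)$ be the displacement operator with $D(\xi)^*xD(\xi)=x+\xi$, and let $X(\xi)=D(\xi)^*XD(\xi)$. We call a bounded operator $X$ *smooth* if $\xi\mapsto X(\xi)$ is $C^2$ in norm. Its derivatives at $\xi=0$ are
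$$\partial_{q_j}X=i[p_j,X],\qquad \partial_{p_j}X=-i[q_j,X].$$
The Hessian $\nabla^2X=[\partial_j\partial_kX]$ is an operator on $\mathbb C^{2m}\otimes\mathcal H$. For a function of commuting quadratures, $\|\nabla^2X\|$ is the supremum of the norm of the ordinary Hessian with respect to $x$. Our uncertainty class is
$$\mathcal W(\epsilon)=\big\{H_2=H_2^*\text{ smooth}:\ \|\nabla^2H_2\|\le\epsilon,\ \ \langle\Omega,\nabla H_2\,\Omega\rangle=0\big\}.$$
The last condition is automatic if $H_2$ commutes with the parity $(-1)^N$.

The state evolution $\rho(t)=\mathcal E_t\rho(0)$ is obtained from the nominal Gaussian semigroup by the Dyson series. We use two standard properties.

- For Schwartz vectors $f,g$, the operator $|f\rangle\langle g|$ lies in the domain of the generator of $\mathcal E_t$, which acts on it by the Lindblad formula.
- A smooth $H_2$ is bounded on the domain of $\Lambda$, so the series also converges in the norm $\|\Lambda\rho\Lambda\|_1$. Hence finite energy, $\langle N\rangle<\infty$, is preserved. Moreover, $\frac{d}{dt}\langle X\rangle=\langle\mathcal G(X)\rangle$ when $X$ is a quadratic operator plus finitely many terms $|f\rangle\langle g|$.

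Inequalities involving such operators are read as form inequalities on the domain of $\Lambda$.

**Lemma 1** (see Lemma 3.4 of [4]). *If $V\ge0$ is an operator of this kind and $\mathcal G(V)+cV\le c'$ with $c>0$, $c'\geq0$, then $\langle V\rangle_t\le e^{-ct}\langle V\rangle_0+c'/c$ for every initial state of finite energy.*

**Definition 1.** The system is *convergent* if there is a state $\rho_\infty$ such that $\|\rho(t)-\rho_\infty\|_1\to0$ for every initial state.

The next lemma adapts the Gaussian rotation argument of Maurey and Pisier [15].

**Lemma 2.** *Let $Y$ be a column of smooth operators such that the operator matrix $[\partial_kY_j]$ has norm at most $\epsilon$. Then, for $\psi$ in the domain of $\Lambda$,*
$$\|(Y-\langle\Omega,Y\Omega\rangle)\psi\|\le\tfrac\pi2\,\epsilon\,\|x\psi\|.$$

*Proof:* We may take $\psi$ to be Schwartz. Let $x'$ denote the quadratures of a second copy of $\mathcal H$, and let $U_s=\exp\big(is(q^Tp'-p^Tq')\big)$. Then $U_s^*xU_s=x\cos s+x'\sin s$ and $U_s^*x'U_s=x'\cos s-x\sin s$. Weakly on Schwartz vectors,
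$$\frac{d}{ds}U_s^*(Y_j\otimes I)U_s=U_s^*\sum_k(\partial_kY_j\otimes x_k')U_s .$$
Also,
$$\|x'U_s(\psi\otimes\Omega)\|^2=m\|\psi\|^2\cos^2s+\|x\psi\|^2\sin^2s\le\|x\psi\|^2 .$$
Integration over $[0,\pi/2]$ gives $\|(Y\otimes I-I\otimes Y)(\psi\otimes\Omega)\|\le\frac\pi2\epsilon\|x\psi\|$. Now project the second factor onto $\Omega$. $\Box$

For quadratic $V$, the commutation relations give
$$[V,H_2]=\tfrac12\sum_j\big([V,x_j]\,\partial_jH_2+\partial_jH_2\,[V,x_j]\big).$$
By Lemma 2, $\mathcal W(\epsilon)$ is therefore contained in the class $\mathcal W_1$ of [3] for quadratic Lyapunov operators. In the notation of that paper, $z=x$, $w=\frac12\nabla H_2$, $\gamma=4/(\pi\epsilon)$ and $\delta=0$.

### B. Passive Nominal Systems

The nominal system is *passive* if $H_1=a^\dagger Ma$ and $L=\Theta a$ for matrices $M$ and $\Theta$. Suppose that $F=-iM-\frac12\Theta^\dagger\Theta$ is Hurwitz, and choose $P>0$ such that
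$$F^\dagger P+PF\le-I. \tag{1}$$
Then $\|(sI-A)^{-1}\|_\infty\le2\|P\|$. Thus the incremental loop gain for the class $\mathcal W(\epsilon)$ is at most $2\epsilon\|P\|$. Put $V=a^\dagger Pa$.

**Lemma 3.** *Let $H_2\in\mathcal W(\epsilon)$ and $\beta=\pi\epsilon\|P\|$. If $\beta^2\le1/8$, then*
$$\mathcal G(V)\le-\tfrac12N+\beta^2m .$$
*In particular, the system is robustly mean square stable in the sense of [3].*

*Proof:* By (1), $\mathcal G_0(V)\le-N$. Since $\|[a,H_2]\psi\|\le\|\nabla H_2\,\psi\|$, Lemma 2 gives
$$|\langle\psi,[H_2,V]\psi\rangle|\le2\|P\|\,\|a\psi\|\,\|[a,H_2]\psi\|\le\beta\|a\psi\|\|x\psi\|\le\tfrac14\|a\psi\|^2+\beta^2\|x\psi\|^2 .$$
Now use $x^\dagger x=2N+m$ and Lemma 1. $\Box$

The classical counterpart of the system is
$$\dot\xi=A\xi+J\nabla f(\xi)+u(t), \tag{2}$$
where $u$ is an input or an additive noise. For a general $H_2\in\mathcal W(\epsilon)$, we take $f$ to be the normally ordered symbol $\langle\Omega,H_2(\xi)\Omega\rangle$, whose Hessian has norm at most $\epsilon$. For any $f$ with this bound, the difference $e$ of two solutions, written in complex amplitudes, satisfies
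$$\frac{d}{dt}e^\dagger Pe\le-(1-2\epsilon\|P\|)\,|e|^2. \tag{3}$$

## III. Perturbations with a Decoherence-Free Subspace

A *chain* consists of three cavities with
$$H_1=T+T',\qquad T=a_1^*a_2+a_2^*a_1,\qquad T'=a_2^*a_3+a_3^*a_2,\qquad L=\sqrt2\,a_3 .$$
Its matrix $F$ has characteristic polynomial $s^3+s^2+2s+1$ and is Hurwitz. Let $\mathcal N_n$ be the nominal system formed by $n$ uncoupled chains. Taking $P$ block diagonal makes $\|P\|$ an absolute constant. Hence Lemma 3 and the contraction (3) apply for every $n$ once $\epsilon$ is below an absolute constant.

In this section and the next, $c$, $C$ and the constants implied by $O(\cdot)$ are positive and absolute. Their values may change from line to line.

**Theorem 1.** *For every $0<\epsilon\le1$ there is an integer $b\le C\epsilon^{-17}$ with the following property. Let $K=\sum_eK_e$ be a Hamiltonian on $k$ qubits, where each self-adjoint term $K_e$ acts on a set $e$ of one or two qubits. Suppose that $\sum_{e\ni j}\|K_e\|\le c\epsilon^{22}$ for every qubit $j$. Then, for the nominal system $\mathcal N_{bk}$, there exist $H_2\in\mathcal W(\epsilon)$ and an isometry $\mathcal I:(\mathbb C^2)^{\otimes k}\to\mathcal H$ with Schwartz range such that*
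$$\mathcal E_t(\mathcal I\varrho\,\mathcal I^*)=\mathcal I\,e^{-iKt}\varrho\,e^{iKt}\,\mathcal I^*$$
*for all $k$-qubit states $\varrho$ and all $t\ge0$. In particular, the system is not convergent.*

For $K=0$, every state on a subspace of dimension $2^k$ is stationary. Any $K$ which is not a multiple of the identity gives undamped oscillations.

The mechanism is as follows. A weak term $\cos(dq_1)$ creates, with small amplitude, a wave packet of momentum $\pm d$. A function of $p_1$ with curvature $\lambda$ shifts the energy of this packet by $\lambda d^2$, whereas the hopping $T$ acts on it with strength only $d$. If $\lambda d\gg1$, the packet is only virtually populated and hardly leaks. Doubling the small curvature then reduces its weight by a factor of four. Feeding the total weight over many chains back into the curvature produces two self-consistent states. Three lemmas make this precise.

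### A. A Single Chain

Let $\lambda>0$ be sufficiently small, and set
$$d=\lambda^{-2},\qquad\Delta=\lambda^{-3},\qquad\eta=\lambda^5,\qquad\tau=\eta/\Delta=\lambda^8 .$$
Thus $\eta d^2=\Delta/d^2=d/\Delta=\lambda$. Fix an even $C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ which vanishes on $[-0.8,0.8]$ and equals one outside $(-0.9,0.9)$. For $\nu=1,2$, define
$$\theta=\vartheta(p_1/d),\qquad h_\nu=H_1+\eta\cos(dq_1)+\nu\Delta\theta,$$
$$w=\cos(dq_1)\Omega,\qquad u_\nu=\sum_{l=0}^7\Big(\frac{-T}{\nu\Delta}\Big)^lw,\qquad\phi_\nu=\Omega-\frac\tau\nu u_\nu .$$

We measure vectors in the norm
$$\|f\|_*=\max\big\{d^{-l}\|x_{j_1}\cdots x_{j_l}f\|:\ 0\le l\le4\big\},$$
and write $O_*(s)$ for a Schwartz vector of $*$-norm $O(s)$. The operators $e^{\pm idq_1}$ and $\theta$ are bounded in this norm, uniformly in $\lambda$. Expanding the double commutator gives
$$\big\|\partial_j\partial_l\,|f\rangle\langle g|\big\|\le4d^2\|f\|_*\|g\|_*. \tag{4}$$

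Let $\mathcal F$ be the finite-dimensional space of vectors with at most eight photons. In the momentum representation these are polynomials times a Gaussian, and $e^{\pm idq_1}$ shifts $p_1$ by $\pm d$. Hence, for unit vectors $f,g\in\mathcal F$,
$$\theta f=O_*(e^{-cd^2}),\qquad(1-\theta)e^{\pm idq_1}f=O_*(e^{-cd^2}),\qquad\langle f,e^{ildq_1}g\rangle=O(e^{-cd^2}) \tag{5}$$
for $l=\pm1,\pm2$.

**Lemma 4.** *The vectors $\phi_\nu$ are real and even functions of $q$, and $a_3\phi_\nu=0$. Moreover,*
$$h_\nu\phi_\nu=T'\phi_\nu+O_*(\eta\tau),\qquad T'\phi_\nu=O_*(\lambda\tau), \tag{6}$$
$$\langle\phi_\nu,\phi_{\nu'}\rangle=1+O(\tau),\qquad\langle\phi_\nu,\theta\phi_{\nu'}\rangle=\frac{\tau^2}{2\nu\nu'}\big(1+O(\lambda)\big). \tag{7}$$

*Proof:* The operator $T=q_1q_2+p_1p_2$ preserves real even functions and commutes with $a_3$. This gives the first assertions.

Since $e^{\mp idq_1}Te^{\pm idq_1}=T\pm dp_2$,
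$$T^lw=\tfrac12\sum_\pm e^{\pm idq_1}(T\pm dp_2)^l\Omega=O_*(d^l),\qquad 0\le l\le8 .$$
Using $d/\Delta=\lambda$, we obtain
$$u_\nu=\tfrac12\sum_\pm e^{\pm idq_1}(\Omega+f_\nu^\pm),\qquad f^\pm_\nu\in\mathcal F,\quad a_3f_\nu^\pm=0,\quad\|f_\nu^\pm\|=O(\lambda). \tag{8}$$
Together with (5), this gives (7). It also gives $T'\phi_\nu=O_*(\lambda\tau)$, because $T'$ commutes with $q_1$ and annihilates $\Omega$.

Finally, $(T+\nu\Delta)u_\nu=\nu\Delta\big(1-(T/(\nu\Delta))^8\big)w$. Therefore
$$h_\nu\phi_\nu=T'\phi_\nu+\eta\Big(\frac T{\nu\Delta}\Big)^8w-\frac{\eta\tau}\nu\cos(dq_1)u_\nu+\eta(1-\theta)u_\nu+\nu\Delta\theta\Omega. \tag{9}$$
The second and third terms are $O_*(\eta\tau)$. The last two are exponentially small by (5). $\Box$

We now make both vectors exact eigenvectors, using a single correction.

**Lemma 5.** *There exist a real number $\sigma=\frac14+O(\lambda)$ and a self-adjoint operator $R$ of finite rank, with Schwartz range and commuting with parity, such that $\|\nabla^2R\|=O(\lambda)$ and*
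$$(h_1+R)\phi_1=-\sigma\Delta\tau^2\phi_1,\qquad(h_2+R)\phi_2=0 .$$

*Proof:* We first cancel the leakage into the third cavity. By (8), the vector $v=(\phi_2-\phi_1)/\tau$ splits as
$$v=v^++v^-,\qquad v^\pm=\tfrac14e^{\pm idq_1}(\Omega+f^\pm),\qquad f^\pm=2f_1^\pm-f_2^\pm .$$
Define
$$R_1=-\sum_\pm\|v^\pm\|^{-2}\big(|T'v^\pm\rangle\langle v^\pm|+|v^\pm\rangle\langle T'v^\pm|\big).$$
Each summand is a displaced copy of an operator of norm $O(\lambda)$ on the fixed space $\mathcal F$. Displacement does not change the norm of the Hessian, so $\|\nabla^2R_1\|=O(\lambda)$. Parity exchanges $v^+$ and $v^-$, and hence commutes with $R_1$.

The vectors $T'v^\pm=a_3^*a_2v^\pm$ are orthogonal to $\ker a_3$. By (5), $\langle v^\pm,\phi_1\rangle=O(\tau)$ and $\langle v^+,v^-\rangle=O(e^{-cd^2})$. It follows that
$$R_1\phi_1=O_*(\lambda\tau),\qquad R_1v=-T'v+O_*(e^{-cd^2}). \tag{10}$$

Next, put
$$\sigma=\frac{\langle\phi_2,\theta\phi_1\rangle}{\tau^2\langle\phi_2,\phi_1\rangle},\qquad E_1=-\sigma\Delta\tau^2,\qquad E_2=0,\qquad y_\nu=(E_\nu-h_\nu-R_1)\phi_\nu .$$
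Since $\theta$ preserves real functions, $\sigma$ is real. By (7), $\sigma=\frac14+O(\lambda)$, so $E_1=O(\eta\tau)$. From (6) and (10),
$$y_1=O_*(\lambda\tau)=O_*(\eta),\qquad(y_2-y_1)/\tau=-T'v-R_1v+O_*(\eta)=O_*(\eta). \tag{11}$$

Let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\phi_2$. Define $Y=Y\Pi$ by $Y\phi_\nu=y_\nu$. The numbers $\langle\phi_\nu,y_\nu\rangle$ are real, and
$$\langle\phi_2,y_1\rangle-\langle y_2,\phi_1\rangle=E_1\langle\phi_2,\phi_1\rangle+\Delta\langle\phi_2,\theta\phi_1\rangle=0 .$$
Thus $\Pi Y$ is self-adjoint. Hence $R_2=Y+Y^*-\Pi Y$ is self-adjoint and satisfies $R_2\phi_\nu=y_\nu$. It is built from even vectors and so commutes with parity.

The basis $\phi_1,v$ of the range of $\Pi$ has bounded $*$-norms and Gram matrix $\operatorname{diag}(1,\frac18)+O(\lambda)$. By (11), $R_2$ is therefore a sum of a bounded number of terms $|f\rangle\langle g|$ with $\|f\|_*\|g\|_*=O(\eta)$. Now (4) gives $\|\nabla^2R_2\|=O(\eta d^2)=O(\lambda)$. Take $R=R_1+R_2$. $\Box$

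### B. Coupling the Chains

For $n$ chains, let $\theta_j$ be the copy of $\theta$ on chain $j$, and let $S=\sum_j\theta_j$. Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi(s)+\chi(-s)=1$ and $\chi(s)=0$ for $s\ge1/64$. Given $1\le\mu\le n$ and $|\sigma-\frac14|\le\frac1{64}$, define
$$\Phi(s)=\int_0^s\big(1+\chi(r/\mu-\sigma)\big)\,dr,$$
$$g_1(s)=\Delta\big(\Phi(s)-s-\sigma\mu\big),\qquad g_2(s)=\Delta\big(\Phi(s)-2s\big).$$
Then $g_1$ vanishes on $B_1=[\mu/3,n]$ and $g_2$ vanishes on $B_2=[0,\mu/5]$. Also, $|g_\nu|\le\Delta n$ on $[0,n]$.

**Lemma 6.** *We have $\|\nabla^2(\Delta\Phi(S))\|=O(\lambda)$, uniformly in $n$ and $\mu$. In any product state with $\langle S\rangle=\frac{\mu}{2\nu^2}(1+O(\lambda))$,*
$$\Pr(S\notin B_\nu)\le e^{-c\mu},\qquad\langle g_\nu(S)^2\rangle^{1/2}\le\Delta n\,e^{-c\mu}.$$

*Proof:* The operator $\Delta\Phi(S)$ is a function of commuting momenta. Its Hessian has entries
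$$\lambda\big(\Phi'(S)\vartheta_j''\delta_{jl}+\Phi''(S)\vartheta_j'\vartheta_l'\big),$$
where $\vartheta'_j$ and $\vartheta''_j$ are evaluated at the scaled momentum of chain $j$. The diagonal part is $O(\lambda)$, since $1\le\Phi'\le2$.

Since $\vartheta\ge0$, Taylor's formula gives $(\vartheta')^2\le2\|\vartheta''\|_\infty\vartheta$. The rank one part therefore has norm at most $C\lambda|\Phi''(S)|S$. This is $O(\lambda)$, because $|\Phi''|\le C/\mu$ and $\Phi''(s)=0$ for $s\ge\mu$.

In a product state, $S$ is a sum of independent random variables with values in $[0,1]$. The multiplicative Chernoff bound gives the probability estimate, and the estimate for $g_\nu$ follows from it. $\Box$

*Proof of Theorem 1:* Call $b=\lceil\lambda^{-17}\rceil$ chains a *block*. On one block, take $\mu=b\tau^2\ge1/\lambda$, with $\sigma$ and $R$ as in Lemma 5. Put
$$H'=\sum_{j=1}^b\big(H_1+\eta\cos(dq_1)+R\big)_j+\Delta\Phi(S),\qquad\Psi_\nu=(\phi_\nu/\|\phi_\nu\|)^{\otimes b}.$$
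A sum of single-chain terms has a block diagonal Hessian. By Lemmas 5 and 6, the perturbation contained in $H'$ therefore has Hessian $O(\lambda)$.

Since $b\sigma\Delta\tau^2=\Delta\sigma\mu$, Lemma 5 gives
$$H'\Psi_\nu=g_\nu(S)\Psi_\nu=:e_\nu,\qquad\nu=1,2 .$$
By (7) and Lemma 6, $\|e_\nu\|\le\Delta b\,e^{-c/\lambda}$. Since $B_1$ and $B_2$ are disjoint, we also have $|\langle\Psi_1,\Psi_2\rangle|\le2e^{-c/\lambda}$.

A product of at most four quadratures acts on at most four chains, so $\|\Psi_\nu\|_*\le C$. The derivatives of $g_\nu(S)$ up to order four are bounded by $C\Delta b$, so $\|e_\nu\|_*\le C\Delta b$. If $X$ is a product of at most two quadratures, then
$$\|Xe_\nu\|^2\le\|e_\nu\|\,\|X^*Xe_\nu\|=O(e^{-c/\lambda}), \tag{12}$$
where powers of $1/\lambda$ have been absorbed into the exponential.

Let $\Pi'$ be the orthogonal projection onto the two-dimensional span of $\Psi_1,\Psi_2$, and let
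$$R'=-H'\Pi'-(H'\Pi')^*+\Pi'H'\Pi' .$$
This operator is self-adjoint and has finite rank. By (12), every entry of its $6b\times6b$ Hessian has norm $O(e^{-c/\lambda})$. Hence $\|\nabla^2R'\|=O(\lambda)$. Furthermore,
$$(H'+R')\Pi'=0,\qquad L_j\Pi'=0\quad\text{for all }j. \tag{13}$$

Let $\iota$ be an isometry from $\mathbb C^2$ onto the range of $\Pi'$. On $k$ blocks, put $\mathcal I=\iota^{\otimes k}$. Let $\hat K_e=\iota^{\otimes e}K_e(\iota^{\otimes e})^*$ act on the blocks in $e$, and take
$$H=\sum_{\text{blocks}}(H'+R')+\sum_e\hat K_e .$$
By (4), $\|\nabla^2\hat K_e\|\le Cbd^2\|K_e\|$, and this Hessian involves only the coordinates of the blocks in $e$. If $\zeta\in\mathbb C^{6bk}\otimes\mathcal H$ has block components $\zeta_j$, then
$$\Big|\Big\langle\zeta,\sum_e\nabla^2\hat K_e\,\zeta\Big\rangle\Big|\le Cbd^2\sum_j\|\zeta_j\|^2\sum_{e\ni j}\|K_e\| .$$
Since $bd^2\le2\lambda^{-21}$, this is at most $C\lambda\|\zeta\|^2$ whenever $\sum_{e\ni j}\|K_e\|\le\lambda^{22}$ for all $j$.

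All terms of the perturbation are smooth and commute with parity. It therefore lies in $\mathcal W(\epsilon)$ when $\lambda$ is a sufficiently small absolute multiple of $\epsilon$. By (13), $H\mathcal I=\mathcal IK$ and $L_j\mathcal I=0$. Hence $\mathcal Ie^{-iKt}\varrho\,e^{iKt}\mathcal I^*$ lies in the domain of the generator and solves the master equation. $\Box$

## IV. Perturbations Given by Classical Functions

The exact result uses finely tuned finite rank terms, whose classical symbols depend on an operator ordering. We now remove these terms. The function $f$ in (2) can then be taken to be the very function which defines $H_2$.

**Theorem 2.** *Let $0<\epsilon\le1$.*

*(a) For $n\ge C\epsilon^{-17}$, the system $\mathcal N_n$ admits a perturbation $H_2=U_1(q)+U_2(p)\in\mathcal W(\epsilon)$ and two product initial states with $\langle N\rangle\le n$ such that*
$$\tfrac12\|\rho_1(t)-\rho_2(t)\|_1\ge1-(1+t)e^{-c_\epsilon n}\qquad\forall t\ge0, \tag{14}$$
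*where $c_\epsilon=c\epsilon^{16}$. This remains true if every cavity has an additional photon loss of rate $\kappa\le c\epsilon^{10}$.*

*(b) Add to each chain an uncoupled cavity with Hamiltonian $\omega a_4^*a_4$ and coupling operator $\sqrt2\,a_4$. There exist $\omega$ and $c_\epsilon>0$, depending only on $\epsilon$, such that for all large $n$ the bound (14) holds with a perturbation $H_2=U(z)\in\mathcal W(\epsilon)$ and two such initial states. Here $z$ is a vector of $2n$ commuting real linear combinations of quadratures.*

*In both cases, the ordinary Hessian of the defining function with respect to $x$ has norm at most $\epsilon$.*

We call one chain, with these additions, a *cell*. The chain matrix $P$ in case (a), and $P\oplus\frac12$ in case (b), satisfy (1) for all $\kappa\ge0$ and all $\omega$. Thus the bound on the loop gain and the classical contraction rate remain uniform. Note also that $[H_1,V]$ does not depend on $\omega$.

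The proof rests on a dissipation inequality centred at an approximately stationary vector.

**Lemma 7.** *Consider one cell with $\kappa\le1$ and Hamiltonian $h=H_1+H_2$, where $H_2\in\mathcal W(C\lambda)$. Suppose that the Schwartz vector $\phi=\Omega-y$ satisfies*
$$\|H_2\|\|\Lambda^2y\|+\|\Lambda^3y\|+\|\Lambda H_1y\|=O(\lambda), \tag{15}$$
$$\|\Lambda h\phi\|+\sum_j\|\Lambda^2L_j\phi\|\le\delta. \tag{16}$$
*Let $\psi=\phi/\|\phi\|$ and $Q=I-|\psi\rangle\langle\psi|$. For small $\lambda$, the evolution starting from $\psi$ satisfies $\langle Q\Lambda^2Q\rangle_t\le C\delta^2$ for all $t\ge0$.*

*Proof:* Let $Z=I-|\phi\rangle\langle\Omega|/\langle\Omega,\phi\rangle$ and $V'=Z^*VZ$. Then $V'\ge0$ and $V'\psi=0$. Since $V\Omega=0$,
$$V'=V+|f\rangle\langle\Omega|+|\Omega\rangle\langle f|,\qquad f=\frac{Vy}{\langle\Omega,\phi\rangle}+\frac{\langle y,Vy\rangle}{2|\langle\Omega,\phi\rangle|^2}\,\Omega .$$
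Using (15) and $H_1V=VH_1+[H_1,V]$, we find that $\|\Lambda f\|$, $\|H_2\|\|f\|$ and $\|\Lambda^{-1}H_1f\|$ are all $O(\lambda)$. Now
$$\mathcal G(|f\rangle\langle\Omega|)=i|hf\rangle\langle\Omega|-i|f\rangle\langle H_2\Omega|+\sum_j\Big(|L_j^*f\rangle\langle L_j^*\Omega|-\tfrac12|L_j^*L_jf\rangle\langle\Omega|\Big).$$
Multiplied by $\Lambda^{-1}$ on both sides, this operator has norm $O(\lambda)$. Lemma 3 then gives
$$\mathcal G(V')\le-\tfrac12N+C\lambda\Lambda^2 .$$

If $\zeta\perp\psi$, then $|\langle\Omega,\zeta\rangle|=|\langle y,\zeta\rangle|\le C\lambda\|\zeta\|$. Hence $\langle\zeta,N\zeta\rangle\ge\frac13\|\Lambda\zeta\|^2$, and so
$$\langle\zeta,\mathcal G(V')\zeta\rangle\le-c\|\Lambda\zeta\|^2,\qquad cQ\Lambda^2Q\le V'\le CQ\Lambda^2Q .$$
On the other hand, $V'\psi=0$ implies
$$\mathcal G(V')\psi=-iV'h\psi+\sum_j\big(L_j^*V'L_j\psi-\tfrac12V'L_j^*L_j\psi\big).$$
By (16), $\|\Lambda^{-1}\mathcal G(V')\psi\|\le C\delta$, and
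$$\langle\psi,\mathcal G(V')\psi\rangle=\sum_j\langle L_j\psi,V'L_j\psi\rangle\le C\delta^2 .$$
On a unit vector $\alpha\psi+\zeta$ with $\zeta\perp\psi$, the form $\mathcal G(V')$ is thus at most $-c\|\Lambda\zeta\|^2+C\delta\|\Lambda\zeta\|+C\delta^2$. Completing the square gives $\mathcal G(V')+cV'\le C\delta^2$. Since $\langle V'\rangle_0=0$, Lemma 1 applies. $\Box$

*Proof of Theorem 2:* We first verify the hypotheses of Lemma 7.

*Case (a).* Let $\kappa\le\lambda^{10}$. Use $h_\nu$ and $\phi_\nu$ from Section III, and set $z_1=q_1$, $z_2=p_1$ and $\tilde\tau=\tau$. Here $y=O_*(\tau)$, and $\|\Lambda^lf\|\le Cd^l\|f\|_*$ for $l\le4$. Thus (15) follows from $\Delta\tau d^2=\lambda$ and $\tau d^3=\lambda^2$.

By (6), $\|\Lambda h_\nu\phi_\nu\|\le Cd\lambda\tau$. The additional coupling operators $\sqrt\kappa\,a_j$ contribute at most $C\sqrt\kappa\,\tau d^3\le Cd\lambda\tau$. Hence (16) holds with $\delta=Cd\lambda\tilde\tau$.

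*Case (b).* The variables $z_1=q_1+q_4/4$ and $z_2=p_1-4p_4$ commute. Redefine
$$\theta=\vartheta(z_2/d),\qquad h_\nu=T+T'+\omega a_4^*a_4+\eta\cos(dz_1)+\nu\Delta\theta .$$
Keep $w$ and $u_\nu$ as before, with the fourth cavity in its vacuum. We have $\cos(dz_1)\Omega=rw+w'$, where $r=e^{-d^2/64}$, $w'\perp\ker a_4$ and $w'=O_*(1)$. Put $\tilde\tau=r\tau$ and
$$\phi_\nu=\Omega-\frac{\tilde\tau}\nu u_\nu-\frac\eta\omega(a_4^*a_4)^{-1}w' .$$
In $h_\nu\phi_\nu$, the last term cancels $\eta w'$, and its other contributions tend to zero as $\omega\to\infty$. What remains is $\nu\Delta\theta\Omega$ plus $r$ times the first four terms of (9), now with the new $\theta$ and with $\cos(dz_1)$ in place of $\cos(dq_1)$. Those four terms obey the same estimates as before.

The vacuum variance of $z_2$ is $17/2$, and $0.8^2/34>1/54$. Hence $\|\theta\Omega\|_*$ and $\|\theta^{1/2}\Omega\|$ are $O(e^{-d^2/54})=O(re^{-cd^2})$. For $\omega$ sufficiently large in terms of $\lambda$, it follows that
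$$h_\nu\phi_\nu=O_*(\lambda\tilde\tau),\qquad\langle\phi_\nu,\theta\phi_\nu\rangle=\frac{\tilde\tau^2}{2\nu^2}\big(1+O(\lambda)\big).$$
The vectors $L_j\phi_\nu$ tend to zero in the Schwartz topology as $\omega\to\infty$. The only new contribution to (15) which survives this limit is $\eta\|\Lambda w'\|\le C\eta d$. Thus, for large $\omega$, (15) and (16) again hold with $\delta=Cd\lambda\tilde\tau$.

*Both cases.* Let $\varrho_\nu(t)$ be the state of one cell with Hamiltonian $h_\nu$, starting from $\psi=\phi_\nu/\|\phi_\nu\|$. Since $\theta\le Cz_2^2/d^2\le C\Lambda^2/d^2$, Lemma 7 gives
$$\langle Q\theta Q\rangle_t\le C\lambda^2\tilde\tau^2,\qquad\langle Q\rangle_t=O(\lambda).$$
Insert $I=|\psi\rangle\langle\psi|+Q$ between the two factors of $\theta^{1/2}\varrho_\nu(t)^{1/2}$. The triangle inequality for the Hilbert–Schmidt norm yields
$$\operatorname{Tr}\big(\varrho_\nu(t)\theta\big)=\frac{\tilde\tau^2}{2\nu^2}\big(1+O(\lambda)\big)\qquad\text{uniformly in }t\ge0. \tag{17}$$

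On $n$ cells, take $\mu=n\tilde\tau^2$, $\sigma=\frac14$ and
$$H_2=\eta\sum_{j=1}^n\cos(dz_1)_j+\Delta\Phi(S).$$
Lemma 6 applies with $z_2$ in place of $p_1$, since this changes the Hessian by a bounded factor. So the Hessian is $O(\lambda)$, and we take $\lambda$ to be a small absolute multiple of $\epsilon$.

Let $\rho_\nu(0)=\varrho_\nu(0)^{\otimes n}$, for which $\langle N\rangle\le Cn\tau^2d^2\le n$. Up to a constant, the network Hamiltonian is $\sum_j(h_\nu)_j+g_\nu(S)$. Duhamel's formula, (17) and Lemma 6 give
$$\|\rho_\nu(t)-\varrho_\nu(t)^{\otimes n}\|_1\le\int_0^t\big\|[g_\nu(S),\varrho_\nu(s)^{\otimes n}]\big\|_1\,ds\le2t\Delta n\,e^{-c\mu}.$$
The two product states are distinguished by testing whether $S\in B_1$. Therefore
$$\tfrac12\|\rho_1(t)-\rho_2(t)\|_1\ge1-2(1+t\Delta n)e^{-c\mu}.$$
In case (a), $n\ge\lambda^{-17}$ implies $\mu=n\lambda^{16}\ge1/\lambda$ and $\Delta n\le\mu^{20}$, so the prefactor can be absorbed into the exponential. In case (b), it can be absorbed for all large $n$. $\Box$

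## V. Sufficient Conditions for Convergence

Theorem 1 leaves two natural options. The gain bound may depend on the number of modes, or the gain may be measured in a different norm. We give one result of each kind.

### A. A Size-Dependent Gain Bound

**Theorem 3.** *Consider a passive nominal system with $m$ modes which satisfies (1) for some $P>0$. If $10\,\epsilon\|P\|\sqrt m\le1$, then the system is convergent for every $H_2\in\mathcal W(\epsilon)$.*

*Proof:* Here $\beta^2m<1/10$. For an initial state of finite energy, Lemma 3 gives
$$\frac1t\int_0^t\langle N\rangle_s\,ds\le2\beta^2m+\frac{2\langle V\rangle_0}t .$$
Sets of states with bounded $\langle N\rangle$ are relatively compact in trace norm. The time averages of $\rho(t)$ therefore have a limit point, and this limit point is stationary.

For two states of finite energy, the same inequality gives a time at which their mean photon numbers sum to at most $0.4$. Since $\frac12\|\rho-|\Omega\rangle\langle\Omega|\|_1\le\langle N\rangle^{1/2}$, their trace distance is then at most $\sqrt{0.8}<0.9$.

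For a self-adjoint trace class operator $X$ of trace zero, let $\ell(X)$ be the limit of the nonincreasing function $\|\mathcal E_tX\|_1$. Write $X$ as a multiple of the difference of two orthogonal states, and approximate these by states of finite energy. This gives $\ell(X)\le0.9\|X\|_1$. Applying this bound to $\mathcal E_sX$ and letting $s\to\infty$ gives $\ell(X)\le0.9\,\ell(X)$. Hence $\ell(X)=0$. $\Box$

Let $\epsilon_n$ be the supremum of those $\epsilon$ for which $\mathcal N_n$ is convergent for all $H_2\in\mathcal W(\epsilon)$. Combining Theorem 3 with Theorem 1, and leaving surplus chains unperturbed, we obtain
$$c\,n^{-1/2}\le\epsilon_n\le C\,n^{-1/17}\qquad\text{for all large }n. \tag{18}$$
In contrast, the margins for mean square stability and for classical contraction are bounded below independently of $n$.

### B. A Peak-to-Peak Gain Condition

Now let the nominal system be any linear system with $A$ Hurwitz. Let $z=Ex$ with $E$ real. As in [7], consider self-adjoint perturbations of the form
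$$H_2=\int e^{ik^Tz}\,\hat f(dk),\qquad\int(1+|k|^2)\,|\hat f|(dk)<\infty,$$
where $\hat f$ is a complex measure. With absolute values of matrices taken entrywise, define
$$\Gamma=\int|kk^T|\,|\hat f|(dk),\qquad G(t)=Ee^{At}JE^T,\qquad G_\alpha=\int_0^\infty e^{\alpha t}|G(t)|\,dt .$$
The commutator estimate below is of the kind used for anharmonic lattices in [16].

**Theorem 4.** *If $\Gamma G_0$ has spectral radius less than one, then the system is convergent. Suppose also that $\alpha>0$ is such that $A+\alpha I$ is Hurwitz and $\Gamma G_\alpha$ has spectral radius less than one. Then*
$$\operatorname{Tr}\big((\rho(t)-\rho_\infty)e^{iu^Tx}\big)=O(e^{-\alpha t})$$
*for each $u\in\mathbb R^{2m}$ and each initial state of finite energy. The implied constant may depend on the system, on $\alpha$, on $u$ and on the state.*

*Proof:* By continuity, such an $\alpha$ exists. Let $X=e^{iu^Tx}$ and $X_t=\mathcal E_t^*(X)$.

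The nominal semigroup carries a displacement $\xi$ at time zero to a displacement $e^{As}\xi$ at time $s$. Hence the Dyson series for $X_t(\xi)$ is that for $X_t$, with $H_2$ at time $s$ replaced by $H_2(e^{As}\xi)$ and with $X$ replaced by $X(e^{At}\xi)$. Termwise differentiation shows that $X_t$ is smooth, with derivatives locally bounded in $t$, and that
$$\partial_\xi X_t=\mathcal E_t^*\big(\partial_{e^{At}\xi}X\big)+\int_0^t\mathcal E_s^*\big(i[\partial_{e^{As}\xi}H_2,X_{t-s}]\big)\,ds .$$
Let $r(t)$ be the row vector with entries $\|[z_j,X_t]\|$. Since $\|[e^{ik^Tz},X_t]\|\le\sum_j|k_j|r_j(t)$,
$$\|\partial_\xi X_t\|\le|u^Te^{At}\xi|+\int_0^tr(t-s)\,\Gamma\,|Ee^{As}\xi|\,ds. \tag{19}$$
When $\xi$ is the $j$th column of $JE^T$, the left side equals $r_j(t)$. Let $\bar r$ be the entrywise supremum of $e^{\alpha t}r(t)$ over $[0,t_0]$. Then $\bar r\le r_0+\bar r\,\Gamma G_\alpha$, with a row vector $r_0$ independent of $t_0$. The matrix $(I-\Gamma G_\alpha)^{-1}$ is nonnegative, so $r(t)=O(e^{-\alpha t})$.

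Substituting into (19) gives $\|\partial_\xi X_t\|=O(e^{-\alpha t})$ for every $\xi$. By Lemma 2,
$$\operatorname{Tr}(\rho X_t)-\langle\Omega,X_t\Omega\rangle=O(e^{-\alpha t}) \tag{20}$$
for every state $\rho$ of finite energy.

Since $\nabla H_2$ is bounded and $A$ is Hurwitz, a quadratic Lyapunov operator bounds the energy uniformly in time. Time averaging, as in Theorem 3, gives a stationary state $\rho_\infty$ of finite energy. Applying (20) to $\rho(0)$ and to $\rho_\infty$ proves the stated rate.

Pointwise convergence of characteristic functions of states to the characteristic function of a state implies convergence in trace norm [17], [18]. Finally, states of finite energy are dense and $\mathcal E_t$ is contractive, so convergence extends to all initial states. $\Box$

## VI. Illustrative Example

Consider a cavity with a Josephson nonlinearity:
$$H_1=\omega a^*a,\qquad L=\sqrt\kappa\,a,\qquad H_2=-\eta\cos(dq),$$
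where all parameters are positive and $\omega\ge\kappa/2$. With $z=q$, the number $\Gamma=\eta d^2$ is exactly the Lipschitz constant of the force. Also, $|G(t)|=e^{-\kappa t/2}|\sin\omega t|$, and so
$$G_0=\frac{\omega}{\omega^2+\kappa^2/4}\coth\frac{\pi\kappa}{4\omega}.$$
Theorem 4 gives convergence when $\eta d^2G_0<1$. As $\omega/\kappa\to\infty$, this condition becomes $\eta d^2<\pi\kappa/4$. The transfer function has $H^\infty$ norm $1/\kappa$, so the classical small gain condition is $\eta d^2<\kappa$. For this system, the peak-to-peak condition thus recovers the classical threshold up to a factor tending to $\pi/4$.

## VII. Conclusions

For multivariable Hamiltonian uncertainty, no size-independent bound on the $H^\infty$ loop gain guarantees that a quantum system forgets its initial state. A mean square stable network whose classical counterpart is nearly linear and globally contracting can contain an exact copy of a closed system of interacting qubits. Convergence is restored by a size-dependent bound for passive nominal systems, or by a peak-to-peak condition for Fourier integral perturbations.

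Our counterexamples use many nonlinear channels, and cavities which are damped mainly through their neighbours. They do not settle the case of a single scalar channel, or the case in which every cavity is damped directly at a fixed rate. The exact exponent in (18) also remains open.
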